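# Sharp estimates of variation with respect to perceptrons on finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total output weight that a shallow perceptron network needs to represent a $\{-1,1\}$-valued function on $m$ points in $\mathbb R^d$. Kůrková and Sanguineti showed that almost every function needs weight of order at least $\sqrt{m/(d\ln(em/d))}$. On Gaussian samples we determine the weight up to absolute constants for all $m\ge d\ge2$. For $m\ge e^d$ its order is $m^{1/2+1/(2d)}d^{-1/4}(\ln d)^{-1/2}$. The lower bound holds for all but $2^{m/2}$ functions, and the upper bound holds for all functions simultaneously. The same lower bound is proved for every sufficiently large domain of bounded normalized aspect ratio and for large samples from every probability density. It is optimal for both classes of domains.

*Keywords:* Shallow networks; Variational norm; Perceptrons; Random classifiers; Discrepancy

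## 1. Introduction

A network with one hidden layer of perceptrons can represent any function on a finite set, but the representation may be expensive. A standard measure of its cost is the least possible sum of absolute values of the output weights, called the *variation* of the function [2,3]. A function with large variation needs many units or large weights.

Kůrková and Sanguineti [1, Theorem 5.2 and Corollary 5.6] proved that on any $m$ points in $\mathbb R^d$, almost all $\{-1,1\}$-valued functions have variation of order at least $\sqrt{m/(d\ln(em/d))}$ with respect to perceptrons. They later treated approximation, nonuniform distributions of functions, and deep networks [4–6]. Standard chaining [7, Chapter 8] improves their bound to $\sqrt{m/d}$.

For fixed $d$, the right power of $m$ is $m^{1/2+1/(2d)}$. This comes from the discrepancy theorems of Alexander [8] and Matoušek [9], which Alon et al. [10] adapted to weighted votes of half-spaces; see [11] for recent results on other dictionaries. The bounds in [8–10] leave the dependence on $d$ undetermined. That dependence matters even on very large domains, since $m^{1/(2d)}$ is bounded when $m=2^{O(d)}$. For ReLU units and $m$ polynomial in $d$, Bubeck et al. [12] estimated the weight needed for approximate memorization up to logarithmic factors.

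In this paper we determine the joint dependence on $m$ and $d$. Define $\kappa\in[1,d]$ by $(ed/\kappa)^\kappa=m$, with $\kappa=1$ for $m<ed$ and $\kappa=d$ for $m>e^d$. Put

$$\Lambda(m,d):=\frac{m^{1/2+1/(2d)}}{\sqrt d}\cdot\frac{\kappa^{1/4}}{\sqrt{\ln(e\kappa)}}.$$

In particular,

$$\Lambda(m,d)=\frac{m^{1/2+1/(2d)}}{d^{1/4}\sqrt{\ln(ed)}}\qquad\text{for }m\ge e^d.$$

On a Gaussian sample of any size $m\ge d$, we show that almost all functions have variation at least $c\Lambda$ (Theorem 4.2) and that the expected maximum over all functions is at most $C\Lambda$ (Theorem 5.5). The constants are absolute. The lower bound also holds on every sufficiently large domain whose diameter is $O(m^{1/d})$ times its minimum distance (Theorem 4.5), and hence on large samples from any density (Corollary 4.6). Thus the bound of [1] is improved on these domains by a factor of order $m^{1/(2d)}\kappa^{1/4}\sqrt{\ln(em/d)/\ln(e\kappa)}$, and no further improvement beyond a constant factor holds for all of them.

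Several ingredients come from earlier work. Section 3 combines Gluskin's Gaussian measure method [13] with the chaining of [9]. Hermite approximation of half-spaces is used in [14], and piecewise polynomial approximation of dictionaries in [15]. Our local coordinates are a version of Lewis's position [16], and our use of the Radon transform is related to the incidence method of [17]. The upper bound uses Riesz products, a primal form of Alexander's inequality, and, as in [12], ridge functions of high Hermite degree.

Section 2 fixes notation and lists the known results that we use. Section 3 reduces lower bounds on variation to linear approximation of the dictionary. Section 4 proves the lower bounds and Section 5 the matching upper bound. Section 6 discusses consequences and limitations.

## 2. Preliminaries

Throughout, $m\ge d\ge2$. The letters $c,C$ denote positive absolute constants whose values may change. We set

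$$\tau:=\kappa^{-1/2}m^{-1/d},\qquad p:=d\ln(e\kappa),\qquad\text{so that}\qquad\Lambda=\sqrt{m/(\tau p)}.$$

For $X\subset\mathbb R^d$ with $\operatorname{card}X=m$, let $\mathcal F(X)$ be the space of real functions on $X$, with inner product $\langle f,g\rangle=\sum_{x\in X}f(x)g(x)$ and norm $\|\cdot\|$. Let $\mathcal B(X)$ be its subset of $\{-1,1\}$-valued functions. The Euclidean norm of a point is written $|x|$.

With $\operatorname{sgn}0=1$, the dictionary of *signum perceptrons* is

$$S=S_d(X):=\{x\mapsto\operatorname{sgn}(w\cdot x-\theta)\mid w\in\mathbb S^{d-1},\ \theta\in\mathbb R\}\subset\mathcal B(X).$$

The *variation* of $f\in\mathcal F(X)$ is

$$\|f\|_S:=\min\Big\{\sum_{g\in S}|a_g|\ \Big|\ f=\sum_{g\in S}a_gg\Big\}.$$

It is a norm, and it does not increase when the domain is restricted.

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\gamma=\gamma_1$. A *Gaussian domain* consists of $m$ independent points with law $\gamma_d$. A domain is *$K$-dense* if its diameter is at most $Km^{1/d}$ times the minimum distance between its points.

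A family $\mathcal A\subset\mathcal B(X)$ *shatters* $I\subset X$ if its restrictions to $I$ exhaust $\mathcal B(I)$. Its *VC dimension* is the largest size of a shattered set. By perturbing the parameters, $S=G\cup-G$, where $G$ consists of the perceptrons with $w_d>0$. Members of $G$ are signs of the last coordinate plus an element of a fixed $d$-dimensional function space, so $G$ has VC dimension at most $d$. The dictionary $S$ has VC dimension at most $d+1$.

We use the following known results.

* **Pajor's lemma** [18]. A family $\mathcal A\subset\mathcal B(X)$ shatters at least $\operatorname{card}\mathcal A$ subsets of $X$.
* **Haussler's bound** [19]. Let $0<\delta\le1$. A family of VC dimension at most $v$ whose members pairwise differ at more than $\delta m$ points has at most $e(v+1)(2e/\delta)^v\le e^{4v}\delta^{-v}$ members.
* **Šidák's inequality** [20]. The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
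* **Gaussian concentration** [7]. If $Z$ is a standard Gaussian vector and $\Phi$ is $b$-Lipschitz, then $\Pr(\Phi(Z)\le E\Phi(Z)-t)\le e^{-t^2/(2b^2)}$.
* **The contraction principle** [7]. For independent uniform signs $\varepsilon_i$ and any norm, $E\|\sum a_i\varepsilon_iv_i\|\le\max|a_i|\,E\|\sum\varepsilon_iv_i\|$.
* **The Vapnik–Chervonenkis inequality** [21]. For $m$ i.i.d. points in $\mathbb R^d$, the empirical and true measures of some half-space differ by more than $t$ with probability at most $8(m+1)^{d+1}e^{-mt^2/32}$.

## 3. Variation and linear approximation of the dictionary

A random function has a small component in any fixed subspace of small proportional dimension. Its variation is therefore large when perceptrons lie close to such a subspace. To make this precise, define

$$\delta(X):=\max_\nu\ \min_{\dim W\le m/1000}\ \frac1m\int\operatorname{dist}(g,W)^2\,d\nu(g),$$

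where $\nu$ ranges over probability measures on $S$ and $W$ over subspaces of $\mathcal F(X)$. Clearly $\delta(X)\le1$.

**Theorem 3.1.** *Let $\delta>0$ satisfy $\delta\ge\delta(X)$, and let $L:=d\big(4+\max\{0,\ln(m^{-1/d}/\delta)\}\big)$. For $f$ uniformly distributed in $\mathcal B(X)$,*

$$\Pr\Big(\|f\|_S>c\sqrt{m/(\delta L)}\Big)\ge1-2^{-m/2}.$$

**Proof.** We may assume $\delta\le1$. The symmetric operators $0\preceq P\preceq\mathrm{Id}$ with $\operatorname{tr}(\mathrm{Id}-P)\le m/1000$ form a compact convex set. By the minimax theorem, one of them satisfies $\|Pg\|^2\le\langle g,Pg\rangle\le\delta m$ for all $g\in S$.

For $j\ge0$, let $N_j$ be a maximal subset of $G$ whose members pairwise differ at more than $4^{-j}\delta m$ points. Stop when $N_j=G$. Haussler's bound gives $\operatorname{card}N_j\le me^{(j+1)L}$. Put $T_0=PN_0$. For $j\ge1$, let $T_j$ consist of the vectors $P(g-g')$, where $g\in N_j$ and $g'$ is a chosen nearest member of $N_{j-1}$. Vectors in $T_j$ have norm at most $2^{2-j}\sqrt{\delta m}$. Every $Pg$ with $g\in G$ is a sum of one vector from each $T_j$.

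Let $Z$ be standard Gaussian in $\mathcal F(X)$, and let $\mathcal E$ be the event

$$|\langle Z,t\rangle|\le\sqrt{2(j+1)(L+10)}\,\|t\|\qquad\text{for all }j\text{ and all }t\in T_j.$$

A condition of level $j$ fails with probability at most $e^{-(j+1)(L+10)}$. By Šidák's inequality,

$$\Pr(\mathcal E)\ge\exp\Big(-2m\sum_{j\ge0}e^{-10(j+1)}\Big)\ge e^{-m/10^4}.\tag{1}$$

On $\mathcal E$ we have $|\langle g,PZ\rangle|\le D:=C\sqrt{\delta mL}$ for all $g\in S$.

Let $\mathcal A=\{f\in\mathcal B(X)\mid\|f\|_S\le m/(50D)\}$, and suppose that $\operatorname{card}\mathcal A>2^{m/2}$. At most $2^{m/2}$ subsets of $X$ have size at most $m/10$, so $\mathcal A$ shatters a set $I$ of larger size. Choose $f\in\mathcal A$ to agree with the signs of $Z$ on $I$, with the choice depending only on these signs. This shows that

$$E\max_{f\in\mathcal A}\langle f,Z\rangle\ge\sqrt{2/\pi}\,m/10\ge0.079m.$$

Also $E\|Z-PZ\|\le\sqrt{m/1000}$. Hence the $\sqrt m$-Lipschitz function $\Phi(Z)=\max_{f\in\mathcal A}\langle f,PZ\rangle$ has mean at least $0.047m$. On $\mathcal E$ it is at most $0.02m$. Gaussian concentration gives $\Pr(\mathcal E)\le e^{-0.027^2m/2}$, which contradicts (1). □

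In particular, since $m^{-1/d}/\tau=\sqrt\kappa$,

$$\delta(X)\le C\tau\quad\Longrightarrow\quad\Pr(\|f\|_S>c\Lambda)\ge1-2^{-m/2}.\tag{2}$$

The usual net argument gives, for every $X$,

$$\delta(X)\le Cm^{-1/d}.\tag{3}$$

Indeed, put $\delta_0=1000e^4m^{-1/d}$. If $\delta_0>1$, there is nothing to prove. Otherwise, a maximal subset of $G$ with pairwise Hamming distances above $\delta_0m$ has at most $m/1000$ members, and its span shows that $\delta(X)\le4\delta_0$. The next section improves (3) by the factor $\sqrt\kappa$.

## 4. Lower bounds on Gaussian and dense domains

We approximate perceptrons by polynomials, starting from a classical one-dimensional estimate.

**Lemma 4.1.** *Let $J$ be an interval of length at most $b$, let $\theta\in\mathbb R$, and let $s\ge1$ be an integer. There is a polynomial $q$ of degree at most $s$ such that, on $J$,*

$$|q(t)|\le1,\qquad(\operatorname{sgn}(t-\theta)-q(t))^2\le C(1+s|t-\theta|/b)^{-2}.$$

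**Proof.** We may assume that $J$ has length $b$ and contains $\theta$. Substitute $t=t_0+(b/2)\cos u$, where $t_0$ is the midpoint of $J$. Take the Fejér mean of order $s$ of the resulting even step function. The Fejér kernel is a probability density with mass at most $C/(sr)$ outside $(-r,r)$, and $u$ is at distance at least $2|t-\theta|/b$ from every jump. □

**Theorem 4.2.** *For all $m\ge d\ge2$, a Gaussian domain $X$ has the following property with probability at least $1-1/m$. For $f$ uniformly distributed in $\mathcal B(X)$,*

$$\Pr\big(\|f\|_S>c\Lambda(m,d)\big)\ge1-2^{-m/2}.$$

**Proof.** By (2) and (3), we may assume that $\kappa$ exceeds a large absolute constant. Then so does $d$, and $m\ge(ed/\kappa)^\kappa\ge(ed/20)^{20}\ge d^{10}$.

Put $b=100\sqrt d$, so that $\gamma_d(|x|>b)\le10^{-4}$. By the Hoeffding and Vapnik–Chervonenkis inequalities, with probability at least $1-1/m$ both of the following hold:

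* at most $m/2000$ sample points satisfy $|x|>b$;
* the empirical and Gaussian measures of every slab differ by at most $2m^{-2/5}$.

We claim that there are an integer $1\le s\le dm^{1/d}$ with $\binom{d+s}s\le m/2000$ and polynomials $q_\theta$ of degree at most $s$ such that

$$\max_{[-b,b]}q_\theta^2\le2m^{0.15},\qquad\int_{-b}^b(\operatorname{sgn}(t-\theta)-q_\theta(t))^2\,d\gamma(t)\le C\tau.\tag{4}$$

If $m\ge100^d$, take $s=\lfloor dm^{1/d}/10\rfloor$. Then $\binom{d+s}s\le(e(1+s/d))^d\le0.3^dm$. Lemma 4.1 gives (4), because $b/s\le C\tau$.

If $m<100^d$, take $s=\lfloor\kappa/100\rfloor$. Expand $\operatorname{sgn}(t-\theta)=\sum a_jH_j(t)$ in orthonormal Hermite polynomials and truncate at degree $s$. For standard Gaussians $t,t'$ with correlation $\rho\in[0,1)$,

$$\sum_ja_j^2(1-\rho^j)=2\Pr\big(\operatorname{sgn}(t-\theta)\ne\operatorname{sgn}(t'-\theta)\big)\le C\sqrt{1-\rho}.$$

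The inequality holds because $t+t'$ has bounded density and is independent of $t-t'$. Taking $\rho=1-1/s$ bounds the squared truncation error by $C/\sqrt s\le C\tau$.

Mehler's formula states that $\sum\rho^jH_j(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}$. With $\rho=s/b^2$ and the Cauchy–Schwarz inequality, it gives $q_\theta^2\le2(eb^2/s)^s$ on $[-b,b]$. Finally,

$$\binom{d+s}s\le(eb^2/s)^s\le(10^6ed/\kappa)^{\kappa/100}\le m^{0.15}.$$

This proves the claim.

Let $W$ be spanned by the polynomials of degree at most $s$ and the indicators of the sample points with $|x|>b$. Then $\dim W\le m/1000$. The integrand in (4), extended by zero, is at most $Cm^{0.15}$, and each of its superlevel sets is a union of at most $Cs$ intervals. Integrating over levels, we obtain for every $g\in S$

$$\operatorname{dist}(g,W)^2/m\le C\tau+Csm^{-1/4}\le C\tau.$$

The last step uses $sm^{-1/4}/\tau\le d^{3/2}m^{2/d-1/4}\le1$. Now apply (2). □

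On a general dense domain, a thin slab may contain unusually many points, and the measure $\nu$ may favor different directions in different regions. The next lemma adapts local coordinates to those directions. For a measure $\omega$ on $\mathbb S^{d-1}$, put

$$J(\omega):=\int|\det(w_1,\dots,w_d)|\,d\omega(w_1)\cdots d\omega(w_d).$$

**Lemma 4.3.** *If $\omega$ has a density bounded between two positive constants, then there is a matrix $B$ with $\det B=1/J(\omega)$ and $\int|B^\top w|\,d\omega\le e$.*

**Proof.** Choose $T$ minimizing $a=\int|Tw|\,d\omega$ subject to $\det T=1$. The minimum exists because the integral is a norm of $T$. Let $w$ have law $|Tw|\,d\omega/a$ and put $u=Tw/|Tw|$. Stationarity along $e^{tA}T$, for all traceless $A$, gives $Euu^\top=\mathrm{Id}/d$. For independent copies of $u$ it follows that

$$E|\det(u_1,\dots,u_d)|\ge E\det(u_1,\dots,u_d)^2=d!/d^d\ge e^{-d}.$$

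The left side equals $J(\omega)/a^d$. Take $B=J(\omega)^{-1/d}T^\top$. □

The following lemma controls thin slabs on average. Let $Y=\mathbb S^{d-1}\times[-d,d]$, with the product measure $dw\,d\theta$.

**Lemma 4.4.** *Fix $d\ge2$ and let $h\to0$ along a sequence. Let $\mu_h$ and $\nu_h$ be measures on $[0,1]^d$ and $Y$ that give mass $O(h^d)$, uniformly, to balls of radius $h$. Suppose that they converge weakly to measures with densities $\varrho$ and $\zeta$. Then for every positive continuous function $b$ on $\mathbb S^{d-1}$,*

$$\frac1h\iint\Big(1+\frac{|w\cdot x-\theta|}{h\,b(w)}\Big)^{-2}d\mu_h\,d\nu_h\ \longrightarrow\ 2\iint b(w)\varrho(x)\zeta(w,w\cdot x)\,dx\,dw.$$

**Proof.** Fix a small $\eta>0$. Partition both spaces into cells of diameter at most $\eta h$ and measure comparable to $(\eta h)^d$. Spread the mass of each cell uniformly over it. This changes the left side by a factor $1+O(\eta)+o(1)$. It produces densities $\varrho_h,\zeta_h$ that are bounded uniformly in $h$ and converge weakly in $L^2$ to $\varrho,\zeta$.

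Let $\mathcal Ru(w,\theta)$ denote the integral of $u$ over the hyperplane $w\cdot x=\theta$. By the Fourier slice formula, $\|\mathcal Ru\|_2^2$ is a constant multiple of $\int|\hat u(\xi)|^2|\xi|^{1-d}d\xi$. The Fourier transforms of $\varrho_h-\varrho$ tend to zero pointwise and are bounded in both $L^\infty$ and $L^2$. The weight $|\xi|^{1-d}$ is locally integrable and vanishes at infinity. Hence $\mathcal R\varrho_h\to\mathcal R\varrho$ in $L^2$.

After spreading, the left side equals $\int(k_h*\mathcal R\varrho_h)\zeta_h$. Here the convolution is in $\theta$, and $k_h(w,t)=h^{-1}(1+|t|/(hb(w)))^{-2}$ is $2b(w)$ times an approximate identity. So $k_h*\mathcal R\varrho_h\to2b\,\mathcal R\varrho$ in $L^2$, and the integral tends to the stated limit. Let $\eta\to0$. □

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $K>0$ there is $m_0$ such that, on every $K$-dense domain $X\subset\mathbb R^d$ with $m\ge m_0$ points, a uniformly distributed $f\in\mathcal B(X)$ satisfies*

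$$\Pr\left(\|f\|_S>\frac{c\,m^{1/2+1/(2d)}}{d^{1/4}\sqrt{\ln(ed)}}\right)\ge1-2^{-m/2}.$$

**Proof.** Put $h=m^{-1/d}$. By (2), it suffices to prove $\delta(X)\le C_0h/\sqrt d$ for large $m$, with $C_0$ absolute. Suppose that this fails along a sequence of $K$-dense domains with $m\to\infty$.

After a similarity, $X\subset(0,1)^d$ and its points are at least $h/(2K)$ apart. Every perceptron then has parameters in $Y$. Regard a measure $\nu$ attaining $\delta(X)$ as a measure on $Y$. In this proof, constants in $O(\cdot)$ may depend on $d$ and $K$.

*Step 1: removing concentrated families of perceptrons.* Partition $Y$ into cells of diameter at most $h$ and measure comparable to $h^d$. The perceptrons of one cell agree outside a slab of width $O(h)$. By separation, this slab contains $O(hm)$ points of $X$. Haussler's bound, applied on these points, gives $O(1)$ representatives such that every perceptron of the cell differs from one of them at no more than $hm/d$ points.

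Call a cell *heavy* if its $\nu$-mass exceeds $A/m$. There are at most $m/A$ heavy cells. For $A=A(d,K)$ large enough, their representatives span a space $W_1$ of dimension at most $m/2000$. Every perceptron in a heavy cell has squared distance at most $4hm/d$ from $W_1$.

Let $\nu_h$ be the restriction of $\nu$ to the other cells, and let $\mu_h$ be the uniform probability on $X$. Both give mass $O(h^d)$ to balls of radius $h$. Along a subsequence they converge weakly to measures with bounded densities $\zeta$ and $\varrho$, respectively.

*Step 2: choosing local coordinates.* Let $\zeta'$ be the sum of $\zeta$ and the uniform probability density on $Y$. For $x\in[0,1]^d$, put $d\omega_x=\zeta'(w,w\cdot x)\,dw$. The substitution $\theta_i=w_i\cdot x$, $i=1,\dots,d$, has Jacobian $|\det(w_1,\dots,w_d)|$. Therefore

$$\int_{[0,1]^d}J(\omega_x)\,dx\le\Big(\int_Y\zeta'\Big)^d\le2^d.$$

Divide the unit cube into equal cubes $Q$. Let $\omega_Q$ be the average of $\omega_x$ over $Q$, and let $B_Q$ be the matrix given by Lemma 4.3 for $\omega_Q$. All these measures have densities between two fixed positive constants, so the matrices $B_Q$ are bounded independently of the partition. As the mesh tends to zero, the averaged densities converge to $\zeta'(w,w\cdot x)$ in $L^1(dx\,dw)$. We can thus fix a partition for which

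$$\sum_Q\operatorname{vol}(Q)J(\omega_Q)\le2^{d+1},\qquad\sum_Q\int_Q\varrho(x)\int|B_Q^\top w|\,d\omega_x(w)\,dx\le3.\tag{5}$$

*Step 3: piecewise polynomial approximation.* Cut each $Q$ into pieces by a tiling with translates of $10^3hB_Q[0,1)^d$. Let $W_2$ consist of the functions on $X$ that are polynomials of degree at most $d$ on each piece. By (5), for large $m$,

$$\dim W_2\le(1+o(1))\binom{2d}d2^{d+1}10^{-3d}m\le m/2000.$$

On a piece of $Q$, the values $w\cdot x$ lie in an interval of length $10^3h\sqrt d\,|B_Q^\top w|$. By Lemma 4.1 with $s=d$, each perceptron has an approximant in $W_2$ whose squared error at $x\in Q$ is at most

$$C\Big(1+\frac{|w\cdot x-\theta|}{h\,b_Q(w)}\Big)^{-2},\qquad b_Q(w):=\frac{10^3|B_Q^\top w|}{\sqrt d}.$$

Apply Lemma 4.4 to the restriction of $\mu_h$ to each $Q$, and use $\zeta\le\zeta'$ and (5). Together with Step 1, this gives

$$\limsup\frac1{hm}\int\operatorname{dist}(g,W_1+W_2)^2\,d\nu(g)\le\frac4d+\frac C{\sqrt d},$$

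where $C$ is absolute. This is a contradiction when $C_0>C+4$. □

The theorem applies, for instance, to all subsets of $\{1,\dots,q\}^d$ containing at least a fixed positive fraction of the grid, once $q$ is large. It also applies to sampled data.

**Corollary 4.6.** *Let $X$ consist of $m$ independent points from any fixed probability density on $\mathbb R^d$. With probability tending to one as $m\to\infty$, all but a fraction $2^{-m/4}$ of the functions in $\mathcal B(X)$ have variation greater than $c\Lambda(m,d)$. The constant $c$ depends neither on the density nor on $d$.*

**Proof.** Choose a bounded set of probability at least $0.9$ on which the density is bounded. Keep the sample points in this set, and then discard those within $\eta m^{-1/d}$ of another kept point. The expected number discarded in the second step is $O(\eta^dm)$. So, except with probability $O(\eta^d)+o(1)$, at least $m/2$ points remain. They form a $K$-dense domain with $K$ independent of $m$. Apply Theorem 4.5 to the restriction of $f$ to this domain. Since $c$ does not depend on $K$, we may take $\eta$ arbitrarily small. □

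## 5. A matching upper bound for all functions

We first represent a random function approximately and correct the error exactly. We then pass from random functions to all functions. The correction step comes first.

For $x\in\mathbb R^d$, let $\hat x=(x,1)/|(x,1)|$. Let $\Delta(x,x')$ be the sine of the angle between $\hat x$ and $\hat x'$.

**Lemma 5.1.** *Let $0<\rho\le1$ and $r\in\mathcal F(X)$. Suppose that $\Delta(x,x')\ge\rho$ whenever $r(x)\ne0$ and $x'\in X\setminus\{x\}$. Then $\|r\|_S\le Cd^{3/2}\rho^{-1/2}\|r\|$.*

**Proof.** Regard the vectors $\hat x$ as elements of $\mathbb R^n$, where $n\in\{d+1,d+2\}$ is even. Thus $n\ge4$. Let $w$ be uniform on $\mathbb S^{n-1}$. One coordinate of $w$ has density $c_n(1-t^2)^{(n-3)/2}$, with $c_n\ge1/2$. Two coordinates have joint density proportional to $(1-t^2-u^2)^{(n-4)/2}$ on the unit disc, which is a polynomial of degree $n-4$.

On $I=[-\rho/2,\rho/2]$, write $\operatorname{sgn}(t)(1-t^2)^{(n-3)/2}=q(t)+g(t)$, where $q$ is the $L^2(I)$ projection onto polynomials of degree at most $n-3$. Extend $g$ by zero. The polynomial $q$ is odd, and $\|q\|_2^2\le\rho$. Its Legendre expansion gives $|q|\le n$ on $I$, and Markov's polynomial inequality gives $|q'|\le2n^3/\rho$. Thus $|g(t)|\ge1/2$ for $0<|t|\le\rho/(8n^3)$, and

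$$\|g\|_2^2\ge\rho/(16n^3).$$

Let $r(x)\ne0$ and $x'\in X\setminus\{x\}$. In suitable orthonormal coordinates, $w\cdot\hat x=t$ and $w\cdot\hat x'=t':=t\cos\alpha+u\sin\alpha$, where $\sin\alpha\ge\rho$. For $t\in I$, the integral in $u$ of $\operatorname{sgn}t'$ against the joint density is proportional to

$$\int_0^{t\cot\alpha}(1-t^2-u^2)^{(n-4)/2}\,du.$$

This is a polynomial in $t$ of degree at most $n-3$. Moreover, for $(t,t')\in I^2$,

$$t^2+u^2=(t^2+t'^2-2tt'\cos\alpha)/\sin^2\alpha\le1,$$

so the joint density of $(t,t')$ is a polynomial of degree at most $n-4$ on $I^2$. The orthogonality of $g$ to these polynomials gives

$$E[g(w\cdot\hat x)\operatorname{sgn}(w\cdot\hat x')]=0,\qquad E[g(w\cdot\hat x)g(w\cdot\hat x')]=0.$$

For $x'=x$, the first expectation equals $c_n\|g\|_2^2$ and the second is at most this number. Put $a(w)=\sum_xr(x)g(w\cdot\hat x)/(c_n\|g\|_2^2)$. Then $r(x')=E[a(w)\operatorname{sgn}(w\cdot\hat x')]$ for all $x'\in X$. Consequently $\|r\|_S^2\le Ea^2\le32n^3\|r\|^2/\rho$. □

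For every $x$ and every $\rho\le1/2$,

$$\gamma_d\{x'\mid\Delta(x,x')<\rho\}\le(3\rho)^d.\tag{6}$$

Indeed, the density of $\hat x'$ with respect to surface area is $(2\pi)^{-d/2}e^{-|x'|^2/2}(1+|x'|^2)^{(d+1)/2}$, which is at most $(2\pi e)^{-d/2}(d+1)^{(d+1)/2}$. The two relevant caps have total area at most $2.4(2\pi e/d)^{d/2}\rho^d$. The product is at most $2.4\sqrt{e(d+1)}\,\rho^d\le(3\rho)^d$.

**Corollary 5.2.** *Let $X=\{x_1,\dots,x_m\}$ be a Gaussian domain and $\Delta_i=\min_{j\ne i}\Delta(x_i,x_j)$. Suppose that a random $z\in\mathcal F(X)$ satisfies, for all $i$ and $\rho\le1/2$,*

$$Ez(x_i)^2\le Cd^{-4},\qquad E\big[z(x_i)^2\mathbf 1_{\Delta_i<\rho}\big]\le Cm(3\rho)^d.$$

*Then $E\|z\|_S\le C\Lambda$.*

**Proof.** Put $\rho_l=2^{-l}m^{-1/d}/3$. Split $z$ according to the conditions $\Delta_i\ge\rho_1$ and $\rho_{l+1}\le\Delta_i<\rho_l$ for $l\ge1$. Lemma 5.1 and Jensen's inequality give

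$$E\|z\|_S\le Cd^{3/2}m^{1/2+1/(2d)}\Big(d^{-2}+\sum_{l\ge1}2^{-l(d-1)/2}\Big)\le\frac{Cm^{1/2+1/(2d)}}{\sqrt d}\le C\Lambda.\qquad\square$$

The approximate representation is built from narrow ridge functions that are nearly orthogonal to each other.

**Lemma 5.3.** *There are a number $\sigma\in[c\tau,C\tau]$ and a random function $\varphi:\mathbb R^d\to[-1,1]$, with the same law as $-\varphi$, such that:*

1. *always, $\int\varphi^2d\gamma_d\le\sigma$ and $\|\varphi\|_S\le C$ on every finite domain;*
2. *$E|\varphi(x)|\le\sigma$ for all $x$, and $E\varphi(x)^2\ge c\sigma$ when $|x|^2\le2d$;*
3. *if $\varphi'$ is an independent copy and $R=\int\varphi\varphi'\,d\gamma_d$, then*

$$(1+p)\,m\,E\big[R^2e^{p|R|/(4\sigma)}\big]\le Cd^{-4}\sigma^2.$$

**Proof.** Let $k$ be the least even integer with $k\ge A\kappa m^{2/d}$, where the absolute constant $A\ge40$ is chosen below. Fix a smooth probability density $\chi$ supported in $[1,2]$, and put

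$$\Psi(t)=\int\chi(\xi)\cos(\xi t)\,d\xi,\qquad u_\theta(t)=\Psi\big(5\sqrt k\,(t-\theta)\big).$$

Then $\Psi$ is a Schwartz function, $|\Psi|\le1$, and $\Psi\ge1/2$ on $[-1/2,1/2]$.

*Removing low degrees.* Let $\mathcal P\subset L^2(\gamma)$ be the space of polynomials of degree less than $k$. The projection of $e^{i\xi t}$ onto $\mathcal P$ has squared norm

$$e^{-\xi^2}\sum_{j<k}\xi^{2j}/j!\le2^ke^{-\xi^2/2}.$$

Hence the projection of $u_\theta$ has norm at most $e^{-5k}$.

For $q\in\mathcal P$ of norm one, the Hermite recurrences give $\|tq\|_2\le2\sqrt k$ and $\|tq-q'\|_2\le\sqrt k$. Jensen's inequality then gives $\int q^2e^{-t^2/2}d\gamma\ge e^{-2k}$. So multiplication by $e^{-t^2/2}$ followed by projection is invertible on $\mathcal P$, with inverse of norm at most $e^{2k}$. There is therefore $q_\theta\in\mathcal P$, of norm at most $e^{-3k}$, such that $v_\theta=q_\theta e^{-t^2/2}$ has the same projection as $u_\theta$. It satisfies

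$$\int|v_\theta'|\,dt\le\sqrt{2\pi k}\,e^{-3k}\le e^{-2k}.$$

The function $\psi_\theta=(u_\theta-v_\theta)/2$ is orthogonal to $\mathcal P$, vanishes at infinity, and has total variation at most $C$. Furthermore,

$$|\psi_\theta(t)|\le\min\big\{1,\ C(1+\sqrt k|t-\theta|)^{-2}+e^{-2k}\big\},$$

and $\psi_\theta(t)\ge1/5$ for $|t-\theta|\le1/(10\sqrt k)$.

*Properties 1 and 2.* Let $\varphi(x)=\pm\psi_\theta(w\cdot x)$, where the sign, $w\in\mathbb S^{d-1}$ and $\theta\in[-3,3]$ are independent and uniform. Take $\sigma=C_1/\sqrt k$, with $C_1$ independent of $A$ and so large that $\int\psi_\theta^2d\gamma\le\sigma$ and $E_\theta|\psi_\theta(t)|\le\sigma$ for all $\theta$ and $t$.

The identity $\psi_\theta(t)=\frac12\int\operatorname{sgn}(t-b)\psi_\theta'(b)\,db$ bounds $\|\varphi\|_S$. If $|x|^2\le2d$, then $|w\cdot x|\le2$ with probability at least $1/2$, which gives $E\varphi(x)^2\ge c\sigma$.

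*Property 3.* Let $a_j(\theta)$ be the Hermite coefficients of $\psi_\theta$, and put $t=w\cdot w'$. Then $R=\pm\sum_{j\ge k}a_j(\theta)a_j(\theta')t^j$, so $|R|\le\sigma t^k$. Also

$$E_{\theta,\theta'}R^2=\sum_{j,l\ge k}(E_\theta a_ja_l)^2t^{j+l}\le t^{2k}E_{\theta,\theta'}\Big(\int\psi_\theta\psi_{\theta'}\,d\gamma\Big)^2\le t^{2k}\sigma\int(E_\theta|\psi_\theta|)^2d\gamma\le\sigma^3t^{2k}.$$

It remains to show that $(1+p)m\sigma M\le Cd^{-4}$, where $M=E[t^{2k}e^{pt^k/4}]$.

Suppose first that $\kappa\ge d/40000$. The moments of $t$ satisfy

$$Et^{2j}=\prod_{i=0}^{j-1}\Big(1-\frac{d-1}{d+2i}\Big)\le\Big(\frac d{2j}\Big)^{(d-1)/2}.$$

Expanding the exponential gives

$$M\le(d/k)^{(d-1)/2}\sum_{j\ge0}\frac{(p/4)^j}{j!\,(j+2)^{(d-1)/2}}.$$

Recall that $p\le d\ln(ed)$. The terms with $j\le\sqrt d$ sum to at most $ep^{\sqrt d}\le C^d$. The others sum to at most $e^{p/4}d^{-(d-1)/4}\le C^d$. Thus

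$$(1+p)m\sigma M\le C^dm(d/k)^{d/2}\le(C/\sqrt A)^d,$$

with $C$ independent of $A$. Choose $A$ so that this is at most $2^{-d}$.

Suppose now that $\kappa<d/40000$. Then $d>40000$ and $m\le(ed/\kappa)^\kappa$. Since

$$-\ln(1-t^2)\ge t^k\sum_{i=1}^{k/2}\frac1i\ge t^k\ln(e\kappa),$$

we have $e^{pt^k/4}\le(1-t^2)^{-d/4}$. The density of $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$, and $k\ge40\kappa$. Therefore

$$M\le2\sqrt d\max_t|t|^{80\kappa}e^{-dt^2/8}=2\sqrt d\Big(\frac{320\kappa}{ed}\Big)^{40\kappa}\le2\sqrt d\Big(\frac\kappa{ed}\Big)^{20\kappa}\le2\sqrt d\,m^{-20}.$$

As $m\ge d$, the required estimate follows. □

**Proposition 5.4.** *Let $X$ be a Gaussian domain and let $f(x_i)=\varepsilon_i$ be independent uniform signs, independent of $X$. Then $E\|f\|_S\le C\Lambda$.*

**Proof.** We have $p/(m\tau)=d\sqrt\kappa\ln(e\kappa)/m^{1-1/d}\le C$. For $\kappa\le4$ this follows from $m^{1-1/d}\ge d/2$. For $\kappa>4$ it follows from $m^{1-1/d}\ge(ed/4)^3$. We can thus fix an absolute $c_0\le1/4$ such that

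$$\lambda:=c_0p/\sigma\qquad\text{and}\qquad\beta:=\sqrt{\lambda/m}\le1.$$

With $\varphi$ from Lemma 5.3, define

$$\Pi_j(\varphi)=\prod_{i>j}(1+\beta\varepsilon_i\varphi(x_i)),\qquad F=E_\varphi[\Pi_0(\varphi)\varphi].$$

The product $\Pi_0$ is nonnegative and has mean one over the signs, so $E\|F\|_S\le C$. Put $Q(x)=E_\varphi\varphi(x)^2$ and $r=F-\beta Qf$ on $X$. We show that $r/(\beta\sigma)$ satisfies the hypotheses of Corollary 5.2. By symmetry, it suffices to consider $x_1$.

*The second moment.* We have

$$r(x_1)=E_\varphi[\varphi(x_1)\Pi_1]+\beta\varepsilon_1E_\varphi[\varphi(x_1)^2(\Pi_1-1)].$$

Averaging over points and signs gives $E[\Pi_j(\varphi)\Pi_j(\varphi')]=(1+\beta^2R)^{m-j}$. For $l=1,2$, put $R_l=\int|\varphi\varphi'|^ld\gamma_d\le\sigma$. Then

$$Er(x_1)^2=E\big[R(1+\beta^2R)^{m-1}\big]+\beta^2E\big[R_2\big((1+\beta^2R)^{m-1}-1\big)\big].$$

Replacing $\varphi'$ by $-\varphi'$ changes the sign of $R$ and preserves $R_l$. So only the odd part of the polynomial $(1+\beta^2R)^{m-1}$ contributes to the first term, and only its even part to the second. For any exponent at most $m$, the odd part has absolute value at most $\lambda|R|e^{\lambda|R|}$, and the even part is at most $1+\lambda^2R^2e^{\lambda|R|}$. With $M_1=E[R^2e^{\lambda|R|}]$, Lemma 5.3 gives

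$$Er(x_1)^2\le(\lambda+\sigma\lambda^2)M_1\le\beta^2m(1+p)M_1\le Cd^{-4}\beta^2\sigma^2.\tag{7}$$

*Close pairs.* Let $r'$ be the expression for $r(x_1)$ with $\Pi_2$ in place of $\Pi_1$. It also satisfies (7), and

$$|r(x_1)|\le|r'|+2\beta U,\qquad U:=E_\varphi[|\varphi(x_1)|\Pi_2].$$

Since $ER_1=\int(E_\varphi|\varphi|)^2d\gamma_d\le\sigma^2$, the same symmetrization gives

$$EU^2=E[R_1(1+\beta^2R)^{m-2}]\le\sigma^2+\sigma\lambda^2M_1\le C\sigma^2.$$

Neither $r'$ nor $U$ involves $x_2$. Integrating first over $x_2$ and using (6), we get

$$E\big[r(x_1)^2\mathbf 1_{\Delta(x_1,x_2)<\rho}\big]\le C(3\rho)^d\beta^2\sigma^2.$$

Summing over the $m-1$ possible neighbors verifies the second hypothesis of Corollary 5.2. Hence $E\|r\|_S\le C\beta\sigma\Lambda$.

*Conclusion.* Let $I=\{x\in X\mid|x|^2\le2d\}$. On $I$ we have $Q\ge c\sigma$. The contraction principle, applied conditionally on $X$, gives

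$$E\|f\mathbf 1_I\|_S\le\frac C{\beta\sigma}E\|F-r\|_S\le C\sqrt{\frac m{p\sigma}}+C\Lambda\le C\Lambda.$$

Finally, $\gamma_d(|x|^2>2d)\le(2/e)^{d/2}$. Together with (6), this shows that Corollary 5.2 also applies to $f\mathbf 1_{X\setminus I}$. □

Pajor's lemma turns this average bound into a bound for all functions.

**Theorem 5.5.** *For all $m\ge d\ge2$, a Gaussian domain $X$ satisfies*

$$E\max_{f\in\mathcal B(X)}\|f\|_S\le C\Lambda(m,d).$$

**Proof.** Denote the maximum by $V(X)$, with $V(\emptyset)=0$. Fix a domain $X'$ of $2m$ points and a number $v\ge0$. Every set $I$ shattered by $\{f\in\mathcal B(X')\mid\|f\|_S\le v\}$ has $V(I)\le v$. So for a uniformly random subset $I\subset X'$ and a uniformly random $f\in\mathcal B(X')$, Pajor's lemma gives

$$\Pr(V(I)\le v)\ge\Pr(\|f\|_S\le v).$$

Thus $EV(I)\le E\|f\|_S$.

Now let $X'$ be Gaussian, with the indices of $I$ chosen independently of the points. With probability at least $1/2$, the set $I$ has at least $m$ elements. Its first $m$ elements then form a Gaussian domain. Since $V$ is monotone under inclusion, Proposition 5.4 gives $EV(X)\le C\Lambda(2m,d)$.

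It remains to note that doubling $m$ multiplies $\kappa$ by at most $4$. This is clear for $\kappa\ge d/4$, and otherwise follows from $(ed/(2\kappa))^{2\kappa}\ge e(ed/\kappa)^\kappa\ge2m$. Hence $\Lambda(2m,d)\le C\Lambda(m,d)$. □

**Corollary 5.6.** *The lower bounds on variation in Theorems 4.2 and 4.5 and Corollary 4.6 are optimal up to absolute constant factors.*

**Proof.** For Theorem 4.2 and Corollary 4.6, apply Markov's inequality to Theorem 5.5. For Theorem 4.5, take a Gaussian domain of size $2m$. By the proof of Corollary 4.6, there is $K=K(d)$ such that, for large $m$, it contains a $K$-dense subset of $m$ points with probability at least $3/4$. With probability at least $3/4$, all $\{-1,1\}$-valued functions on the sample, and hence on that subset, have variation at most $C\Lambda(m,d)$. □

## 6. Discussion

On Gaussian domains, the typical and the largest variation of a binary classifier both have order $\Lambda(m,d)$, for all $m\ge d\ge2$. For large $m$, no dense domain and no sampling density makes typical classifiers cheaper by more than an absolute constant factor. As in [1], the lower bounds constrain model complexity: a network with output weights bounded by $b$ needs at least $c\Lambda/b$ hidden units to represent a typical function.

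The upper bound also has a consequence for discrepancy. Every $f\in\mathcal B(X)$ satisfies $m\le\|f\|_S\max_{g\in S}|\langle f,g\rangle|$. So for $m\ge e^d$, with probability at least $0.9$, every two-coloring of a Gaussian domain has imbalance at least

$$c\,d^{1/4}\sqrt{\ln(ed)}\;m^{1/2-1/(2d)}$$

in some half-space. This is Alexander's lower bound with an explicit factor that grows with the dimension.

Two questions remain. First, the threshold $m_0(d,K)$ in Theorem 4.5 comes from a compactness argument and is not explicit. Second, we do not know whether $\delta(X)\le C\tau$ holds for every finite domain. For unrestricted domains, Theorem 3.1 and (3) give only the lower bound $cm^{1/2+1/(2d)}/\sqrt d$, which falls short of $\Lambda$ by a factor of order $\kappa^{1/4}/\sqrt{\ln(e\kappa)}$.
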